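\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tp}{^{\intercal}}

\title{Stochastic Complexity and Regularized Volume:\\ A Dimension-Free Rissanen Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rissanen's formula expresses the complexity of a statistical model through its Fisher volume, but only when the sample size $N$ is large compared with the dimension $D$. Cheema and Sugiyama proposed that a regularized volume takes over when $D>N$, and that its saturation explains why large models can generalize. We prove a two-sided formula of this kind for every exponential family with a finite log-partition function. Whenever the regularized log-volume grows by at most a small constant per observation, it determines the growth of the ridge-penalized stochastic complexity, up to constant rescalings of the sample size and the penalty. All constants are universal and the leading constant is one. The Fisher matrix may be singular, the statistics may be unbounded, and nothing is assumed about how the metric varies. It follows that a collection of models can be predicted at a dimension-independent rate exactly when its log-volume saturates sublinearly. The results cover statistical lattices and Boltzmann machines, and extend to the stochastic perceptron.
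\end{abstract}

\section{Introduction}

Model selection requires a price for the flexibility of a model class. The classical criteria, AIC and BIC, charge in proportion to the number of parameters $D$. The double descent phenomenon \cite{belkin} shows that this can be far too much, since models with many more parameters than observations may predict well.

Cheema and Sugiyama \cite{cs} suggested a geometric explanation. For power-constrained linear regression with data matrix $X$, they replaced the singular Fisher determinant by $\det(\alpha I+X\tp X)$. They related it to a channel capacity and observed that this capacity saturates as $D$ grows. They also studied the volumes of lattice models and of the perceptron. Their link from volume to code length, however, is an expansion that holds for fixed $D$ as $N\to\infty$. It leaves open whether any volume measures the complexity of a non-Gaussian model when $D>N$.

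In this paper we show that \emph{a regularized volume determines the stochastic complexity of an exponential family in every dimension}. The main statement is Theorem~\ref{thm:main}. Its proof does not use a Laplace approximation, which is why it needs no control on the variation of the metric.

\subsection{Model Selection and Description Length}

Let $p_\theta(z)$ be the likelihood of a sample $z$ of size $N$, with $\theta\in\R^D$. For a ridge penalty $\alpha>0$, the \emph{stochastic complexity} is
\begin{equation}\label{eq:S}
R_N(\alpha)=\log S_N(\alpha),\qquad S_N(\alpha)=\int\sup_\theta\, p_\theta(z)\,e^{-\alpha|\theta|^2/2}\,dz,
\end{equation}
where $dz$ is the dominating measure. This is the normalizer of the luckiness normalized maximum likelihood code \cite{grunwald,shtarkov}. It is the least $R$ for which some sequential predictor has cumulative log-loss at most $-\log p_\theta(z)+\alpha|\theta|^2/2+R$ for every $z$ and every $\theta$. For a fixed regular model on a compact parameter set $\Theta$, with no penalty and Fisher matrix $\G$, Rissanen \cite{rissanen} proved that
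\begin{equation}\label{eq:riss}
R_N=\frac D2\log\frac N{2\pi}+\log\int_\Theta\sqrt{\det\G(\theta)}\,d\theta+o(1).
\end{equation}

Takeuchi and Barron \cite{tb} give a general treatment of such expansions, and \cite{unbounded} studies penalized versions for binary labels. Dimension-free characterizations are known in the Gaussian case. There, \eqref{eq:S} is exactly a log-determinant \cite{dwivedi,ksf}, and Mourtada \cite{mourtada} expresses the complexity of a convex constraint through its intrinsic volumes.

Outside the Gaussian case, Kakade, Seeger and Foster \cite{ksf} obtain log-determinant upper bounds from a single matrix that dominates all the Hessians. Spokoiny \cite{spokoiny} controls the Laplace approximation by an effective dimension, assuming bounds on higher derivatives. For logistic regression, Dowty \cite{dowty} bounds the volume, and Chardon, Pathak and Zhivotovskiy \cite{cpz} bound the unpenalized complexity by $D\log(eN/D)$ when $N\ge D$. Finally, the parameter average of $\sqrt{\det(I+N\G)}$ is, up to normalization, the quantity behind the effective dimension of \cite{abbas,berezniuk}. The generalization bound proved for it in \cite{abbas} has a dimension-dependent constant and assumes regularity of $\G$. We know of no earlier two-sided, dimension-free comparison for general exponential families.

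\subsection{Information Geometry of Exponential Families}

Let $\mu$ be a probability measure on $\R^D$, the base law of a sufficient statistic $T$. Our one standing assumption is that
\[
\psi(\theta)=\log\int e^{\theta\cdot t}\,\mu(dt)<\infty\qquad\text{for all }\theta\in\R^D .
\]
This holds for every log-linear model on a finite set, for all bounded statistics, and for Gaussian location and Poisson models. The family has densities $p_\theta(t)=e^{\theta\cdot t-\psi(\theta)}$ with respect to $\mu$, and its metric tensor is $\G(\theta)=\nabla^2\psi(\theta)=\operatorname{Cov}_\theta T$. Unless stated otherwise, samples are i.i.d.\ given $\theta$.

We write $|v_1\wedge\dots\wedge v_j|$ for the $j$-dimensional volume spanned by $v_1,\dots,v_j$, which is $1$ when $j=0$. If $X$ has rows $\xi_i$, the Cauchy--Binet formula gives
\begin{equation}\label{eq:cb}
\det(I+X\tp X)=\sum_{J}\Big|\bigwedge_{i\in J}\xi_i\Big|^2,
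\end{equation}
where $J$ runs over all sets of rows. Note also that $S_N$ is nondecreasing in $N$: keep the maximizer for the first $N$ observations and integrate out the next one.

\section{Stochastic Complexity and the Volume of Statistical Models}

The appropriate volume uses a data matrix drawn from the model itself.

\begin{definition}[Regularized Volume]
Draw $\theta\sim\mathcal N(0,I/\alpha)$, and then $T_1,T_1',\dots,T_n,T_n'$ independently from $p_\theta$. Let $X_n$ have rows $\xi_i=(T_i-T_i')/\sqrt2$, so that $\E_\theta X_n\tp X_n=n\G(\theta)$. Put
\[
V_n(\alpha)=\E\det\big(I+X_n\tp X_n/\alpha\big)^{1/2},\qquad
W_n(\alpha)=\E\det\big(I+n\G(\theta)/\alpha\big)^{1/2},
\]
with $V_0=1$. We call $V_n$ the regularized volume and $W_n$ its population form.
\end{definition}

Writing out the Gaussian density gives
\[
V_n(\alpha)=\int e^{-\alpha|\theta|^2/2}\;\E_\theta\det\Big(\frac{\alpha I+X_n\tp X_n}{2\pi}\Big)^{1/2}d\theta .
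\]
If we replace $X_n\tp X_n$ by its mean and set $\alpha=0$, the logarithm becomes the first two terms of \eqref{eq:riss}. The sequence $V_n$ is nondecreasing. Moreover $\E_\theta|\xi_1\wedge\dots\wedge\xi_j|^2=j!\,e_j(\G)$, where $e_j$ is the $j$th elementary symmetric function of the eigenvalues. Hence \eqref{eq:cb} and Jensen's inequality give $1\le V_n\le W_n$.

\begin{theorem}[Dimension-Free Rissanen Formula]\label{thm:main}
The following hold for every exponential family as above, every $D$ and every $\alpha>0$.
\begin{enumerate}
\item[(i)] If $0<\delta\le1$ and $N\ge 9n/\delta^2$, then
\[
\log V_n(\alpha)\le(1+\delta)\,R_N\Big(\frac{\alpha}{1+\delta}\Big).
\]
\item[(ii)] If $\log V_n(\alpha)\le A+bn$ for all $n\ge0$, where $0<b\le1/200$, then for all $N$,
\[
R_N(\alpha)\le A+800\,bN+2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (i) and (ii) are proved in Appendices \ref{app:lower} and \ref{app:upper}.
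\end{proof}

Thus a line of small slope that lies above one of the two curves gives a line above the other. Three points help in reading the theorem.
\begin{itemize}
\item \emph{The leading constant is one.} The large constants multiply only the slope. Suppose that $\log V_n$ is concave in $n$, and put $d_N=N\log(V_{N+1}/V_N)$. If $0<d_N\le N/200$, then (ii) gives $R_N\le\log V_N+800\,d_N+2$. The error is an effective dimension.
\item \emph{Hard power constraints are included.} Let $R_N[P]$ be the unpenalized complexity of $\{|\theta|^2\le P\}$. Then $R_N[P]\le R_N(\alpha)+\alpha P/2$. Conversely, $S_N(\alpha)\le\frac\alpha2\int_0^\infty e^{R_N[P]-\alpha P/2}dP$. So a bound $R_N[P]\le A'+\alpha'P/2$ for all $P$, with $\alpha'<\alpha$, implies $R_N(\alpha)\le A'+\log\frac{\alpha}{\alpha-\alpha'}$.
\item \emph{Volume counts distinguishable distributions at finite $N$.} To prove (ii), we simulate every $p_\theta$ from one source of randomness. Parameters that produce the same data form a convex cell, and a weighted count of the cells bounds $S_N$. The mean Gaussian measure of the faces between cells is an expected determinant of data vectors.
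\end{itemize}

\subsection{Volume Saturation and Generalization}

The first consequence is that the volume determines how many observations are needed for prediction.

\begin{cor}[Sample Complexity]\label{cor:sample}
Let $0<\varepsilon\le1/200$. If $\log V_n(\alpha)\le\varepsilon n$ for all $n\ge n_0$, then $R_N(\alpha)\le803\,\varepsilon N$ for all $N\ge\max(n_0,1/\varepsilon)$. If $R_N(\alpha/2)\le\varepsilon N$ for all $N\ge n_0$, then $\log V_n(\alpha)\le18\,\varepsilon n$ for all $n\ge n_0$.
\end{cor}
\begin{proof}
Since $V_n$ is nondecreasing, (ii) applies with $A=\varepsilon n_0$ and $b=\varepsilon$. For the converse, use (i) with $\delta=1$ and $N=9n$.
\end{proof}

Now take any collection of exponential families, whose dimensions may be unbounded. Let $v(n;\alpha)$ and $r(n;\alpha)$ be the suprema of $\log V_n(\alpha)$ and $R_n(\alpha)$ over the collection.

\begin{cor}[Saturation Criterion]\label{cor:sat}
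Let $f\ge0$ be concave, increasing and unbounded on $[0,\infty)$, with $f(n)=o(n)$. Each relation below is asserted as $n\to\infty$ for every $\alpha>0$.
\begin{enumerate}
\item[(a)] $r=o(n)$ if and only if $v=o(n)$.
\item[(b)] $r=O(f(n))$ if and only if $v=O(f(n))$.
\item[(c)] If $v\sim f(n)$ and $f(2n)\sim f(n)$, then $r\sim f(n)$.
\end{enumerate}
\end{cor}
\begin{proof}
Part (a) follows from Corollary~\ref{cor:sample}. Suppose $v(n;\alpha)\le cf(n)+C$ for all $n$. For large $N$, a supporting line of $cf+C$ at $800N$ has slope at most $1/200$. Theorem~\ref{thm:main} then gives
\[
\frac{v\big(\lfloor\delta^2N/9\rfloor;(1+\delta)\alpha\big)}{1+\delta}\;\le\;r(N;\alpha)\;\le\;cf(800N)+C+2,
\]
where the left inequality needs no hypothesis. Since $f(Kx)\le Kf(x)$ for $K\ge1$, this proves (b). For (c), let $N\to\infty$, and then $c\downarrow1$ and $\delta\downarrow0$.
\end{proof}

The volume also controls the test error of the ordinary ridge estimator. Let $B(\theta,\theta')=-\log\int\sqrt{p_\theta p_{\theta'}}\,d\mu$ be the Bhattacharyya divergence, which dominates the squared Hellinger distance $1-\int\sqrt{p_\theta p_{\theta'}}\,d\mu$. The passage from code length to risk follows the method of \cite{bc,gm}.

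\begin{cor}[Ridge Risk]
Let $\hat\theta$ maximize $p_\theta(z)e^{-\alpha|\theta|^2/2}$, where $z$ consists of $N$ draws from $p_{\theta^\star}$. Under the hypothesis of Theorem~\ref{thm:main}(ii),
\[
\E\,B(\hat\theta,\theta^\star)\le 800\,b+\frac{A+2+\alpha|\theta^\star|^2/2}{N}.
\]
\end{cor}
\begin{proof}
Put $\bar\theta=(\hat\theta+\theta^\star)/2$. By the optimality of $\hat\theta$,
\[
p_{\bar\theta}(z)=e^{NB}\sqrt{p_{\hat\theta}(z)p_{\theta^\star}(z)}\ge e^{NB}\,p_{\theta^\star}(z)\,e^{\alpha(|\hat\theta|^2-|\theta^\star|^2)/4}.
\]
Since $|\bar\theta|^2\le(|\hat\theta|^2+|\theta^\star|^2)/2$, integration over $z$ gives $\E e^{NB}\le S_N(\alpha)e^{\alpha|\theta^\star|^2/2}$. Apply Jensen's inequality.
\end{proof}

\subsection{Linear Regression and Varying Metrics}

For linear regression with design $\Phi$ and noise variance $\sigma^2$, the metric is the constant matrix $\Phi\tp\Phi/\sigma^2$. With $\alpha=D/P$, the complexity is exactly $\frac12\log\det(I+\frac{P}{D\sigma^2}\Phi\tp\Phi)$ \cite{ksf}. Its mean over a Gaussian design is the capacity used in \cite{cs}. Theorem~\ref{thm:main} gives the same expression as an upper bound when only the \emph{eigenvalues} of the metric are controlled. The eigenvectors may depend on $\theta$ in any way.

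\begin{cor}[Spectral Bound]\label{cor:spec}
Suppose that, for every $\theta$, the $i$th largest eigenvalue of $\G(\theta)$ is at most $\lambda_i$. Put $d=\sum_i N\lambda_i/(\alpha+N\lambda_i)$. If $0<d\le N/100$, then
\[
R_N(\alpha)\le\frac12\sum_i\log\Big(1+\frac{N\lambda_i}{\alpha}\Big)+400\,d+2 .
\]
\end{cor}
\begin{proof}
The concave function $\frac12\sum_i\log(1+n\lambda_i/\alpha)$ dominates $\log W_n$, and hence $\log V_n$. Its tangent at $n=N$ has slope $d/2N$.
\end{proof}

\subsection{Limits of the Volume Formula}

Three examples, each with $\alpha=1$, explain the form of Theorem~\ref{thm:main}.

\begin{remark}[The Population Volume Can Be Too Large]
Part (i) is false for $W_n$. We adapt an example of Gr\"unwald and Harremo\"es \cite{gh}. For an integer $K\ge2$, give mass $1/2$ to $0$ and mass $1/2K$ to each of $K,K^2,\dots,K^K$. At every atom but the last, $p_\theta\le2$ when $\theta\le0$. When $\theta>0$, putting $u=e^{\theta K^K}$ gives $p_\theta\le u^{1/K}/(\frac12+\frac u{2K})\le2K^{1/K}\le3$ there. Thus $\int\sup_\theta p_\theta\,d\mu\le4$, and $R_N\le N\log4$ for every penalty. On the other hand, $\G\ge K^{2j}/(4e^2K)$ on $[-2K^{-j},-K^{-j}]$ for $1\le j\le K$. Hence $W_1\ge c\sqrt K$ for a universal $c>0$.
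\end{remark}

\begin{remark}[The Slope Must Be Bounded]
Let $T$ be uniform on $\rho$ times the standard basis of $\R^D$. Hadamard's inequality for $I+X_nX_n\tp$ gives $\log V_n\le\frac n2\log(1+\rho^2)$. Taking $\theta=\sum_it_i$ in \eqref{eq:S} gives $\liminf_{D\to\infty}R_N\ge N\rho^2/2$. So (ii) cannot hold for all $b$ with a universal constant.
\end{remark}

\begin{remark}[Curved Models Behave Differently]\label{rem:curved}
Let $y\sim\mathcal N(F(\theta),I)$, where $F$ has a coordinate $F_s(\theta)=2D\max(0,\min_is_i\theta_i)$ for each $s\in\{\pm1\}^D$. This map is computed by a ReLU network with input $\theta$. Its Fisher matrix has rank one almost everywhere, and $\log W_n=\frac12\log(1+4D^2n)$. At $\theta=s/\sqrt D$, the coordinate $y_s$ has mean $2\sqrt D$ and is the largest with probability tending to one. Therefore $R_1\ge D\log2-O(1)$, whereas (ii) would give $O(\log D)$.
\end{remark}

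\section{Statistical Lattice Models}

Let $\mathcal P$ be a finite lattice with any base distribution. Choose $D$ elements $s\in\mathcal P$ with scales $\tau_s$, and put $T_s(x)=\tau_s\mathbf 1_{s\le x}$. Boltzmann machines of every order arise from $\mathcal P=\{0,1\}^m$. With $\eta_s=\mathbb P_\theta(x\ge s)$, the metric is $\G_{ss'}=\tau_s\tau_{s'}(\eta_{s\vee s'}-\eta_s\eta_{s'})$ \cite{snt}. This $D\times D$ matrix is built from joins. The regularized volume is an $n\times n$ determinant built from meets. Let $\kappa(x,y)$ be the sum of $\tau_s^2$ over the chosen $s$ that lie below the meet of $x$ and $y$.

\begin{cor}[Lattice Volume]
Draw $x_i,x_i'$ independently from $p_\theta$, and put
\[
K_{ij}=\tfrac12\big[\kappa(x_i,x_j)-\kappa(x_i,x_j')-\kappa(x_i',x_j)+\kappa(x_i',x_j')\big].
\]
Theorem~\ref{thm:main} holds for the lattice model with
\[
V_n(\alpha)=\E\det(I_n+K/\alpha)^{1/2}\le\E\prod_s\Big(1+\frac{n\tau_s^2\,\eta_s(1-\eta_s)}{\alpha}\Big)^{1/2}.
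\]
Part (ii) remains true, with the same $V_n$, when some units are hidden.
\end{cor}
\begin{proof}
We have $T(x)\cdot T(y)=\kappa(x,y)$, so $K=X_nX_n\tp$. The inequality is $V_n\le W_n$ followed by Hadamard's inequality. Summing out hidden units cannot increase \eqref{eq:S}, since the supremum of a sum is at most the sum of the suprema.
\end{proof}

The product is a regularized form of the ``richness'' bound of \cite{cs}. The scales are arbitrary, so the corollary applies at any temperature. If they are taken from a fixed square-summable sequence, then $\log V_n=o(n)$ uniformly in $D$. For $\tau_s=1$ and the isotropic penalty $\alpha=D/P$, we obtain $\log V_n\le\frac n2\log(1+P/2)$, which parallels the capacity saturation in \cite{cs}. This bound is independent of $D$ but linear in $n$. Corollary~\ref{cor:sat} shows that sublinear growth is the exact condition for vanishing regret per observation.

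\section{Conclusion}

For exponential families, the relation between volume and description length survives in the over-parameterized regime, once the volume is regularized and computed from sampled data. The resulting effect is saturation: the complexity \eqref{eq:S} cannot decrease when parameters are added at a fixed penalty. Our comparison is between whole growth curves, and it loses constant factors in the sample size and the penalty. It does not describe the risk peak of unregularized estimators. Remark~\ref{rem:curved} shows that an extension to general nonlinear models must use more than the spectrum of the Fisher matrix.

\appendix
\section*{Appendix}

Replacing $T$ by $T/\sqrt\alpha$ and $\theta$ by $\sqrt\alpha\,\theta$ reduces each statement to $\alpha=1$. We write $\varphi$ for the standard Gaussian density on $\R^D$.

\section{Volume as a Lower Bound}\label{app:lower}

\subsection{A Gaussian Integral}

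The first lemma uses the P\'olya--Gamma representation of the hyperbolic secant \cite{psw}.

\begin{lem}\label{lem:sech}
For all $c,\theta_0,a_1,\dots,a_n\in\R^D$,
\[
\int\frac{e^{c\cdot\theta}\,\varphi(\theta)\,d\theta}{\prod_i\cosh\big(a_i\cdot(\theta-\theta_0)/2\big)}\le e^{|c|^2/2}\det\Big(I+\frac1{2\pi}\sum_ia_ia_i\tp\Big)^{-1/2}.
\]
\end{lem}
\begin{proof}
Let $\omega=\sum_{k\ge1}2E_k/(\pi^2(2k-1)^2)$, with $E_k$ independent standard exponentials. The product formula for $\cosh$ gives $1/\cosh(u/2)=\E e^{-\omega u^2/2}$. Integrating over $u$ shows that $\E\omega^{-1/2}=\sqrt{2\pi}$.

Use an independent copy $\omega_i$ for each factor. For fixed $\omega_i$, completing the square bounds the integral by $e^{|c|^2/2}\det(I+\sum_i\omega_ia_ia_i\tp)^{-1/2}$. As a function of one $\omega_i$, the determinant is $c_0+c_1\omega_i$ with $c_0>0$ and $c_1\ge0$. With $s=\omega_i^{-1/2}$, its inverse square root is $s/\sqrt{c_0s^2+c_1}$, which is concave in $s$. By Jensen's inequality, replacing the $\omega_i$ by $1/2\pi$ one at a time can only increase the expectation.
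\end{proof}

\subsection{Exchanging Paired Observations}

\begin{lem}\label{lem:pair}
Let $T_1,\dots,T_n$ be independent observations from possibly different exponential families with a common natural parameter $\theta\sim\mathcal N(0,I/\alpha)$. Let $T_i'$ be conditionally independent copies, and put $d_i=T_i-T_i'$. Let $S^{(2)}$ be the integral \eqref{eq:S} for all $2n$ observations. For $0<\delta\le1$,
\[
\E\det\Big(I+\frac{\delta^2}{2\pi\alpha}\sum_id_id_i\tp\Big)^{1/2}\le S^{(2)}\Big(\frac\alpha{1+\delta}\Big)^{1+\delta}.
\]
\end{lem}
\begin{proof}
Take $\alpha=1$ and $\lambda=1/(1+\delta)$. Fix samples $z=(t_i)$ and $z'=(t_i')$, and let $\Delta$ be the square root of the determinant in the statement. Put
\[
L(\theta)=p_\theta(z)p_\theta(z'),\qquad \ell(z)=\sup_\theta p_\theta(z)e^{-\lambda|\theta|^2/2},\qquad \ell(z,z')=\sup_\theta L(\theta)e^{-\lambda|\theta|^2/2}.
\]
For uniform signs $\sigma\in\{\pm1\}^n$, form $(z_\sigma,z_\sigma')$ by exchanging $t_i$ and $t_i'$ whenever $\sigma_i=-1$. This leaves $L$ unchanged.

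Let $\theta_0$ maximize $L(\theta)^{1-\delta/2}e^{-\lambda|\theta|^2/2}$, and let $\theta_\sigma$ attain $\ell(z_\sigma)$. Log-likelihoods are concave, so they lie below their tangent planes:
\begin{equation}\label{eq:tangent}
L(\theta)^{1-\delta/2}\le L(\theta_0)^{1-\delta/2}e^{\lambda\theta_0\cdot(\theta-\theta_0)},\qquad
p_\theta(z_\sigma)\le p_{\theta_\sigma}(z_\sigma)\,e^{\lambda\theta_\sigma\cdot(\theta-\theta_\sigma)}.
\end{equation}
Since $p_\theta(z_\sigma)/p_\theta(z_\sigma')=\exp(\sum_i\sigma_id_i\cdot\theta)$, we have the identity
\[
H(\theta):=\prod_i\cosh\frac{\delta\,d_i\cdot(\theta-\theta_0)}2
=\frac{\E_\sigma\big[p_\theta(z_\sigma)\,p_{\theta_0}(z_\sigma')\big]^\delta}{\big[L(\theta)L(\theta_0)\big]^{\delta/2}},
\]
where the power $\delta$ is inside the expectation. Put $c_\sigma=\lambda\theta_0+\lambda\delta\theta_\sigma$ and $s_\sigma=\lambda|\theta_0|^2+\lambda\delta|\theta_\sigma|^2$. As $\lambda+\lambda\delta=1$, convexity gives $|c_\sigma|^2\le s_\sigma$. By \eqref{eq:tangent},
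\[
L(\theta)\le L(\theta_0)^{1-\delta}\;\E_\sigma\Big\{\big[p_{\theta_\sigma}(z_\sigma)\,p_{\theta_0}(z_\sigma')\big]^\delta\,\frac{e^{c_\sigma\cdot\theta-s_\sigma}}{H(\theta)}\Big\}.
\]
Integrate against $\varphi$ and apply Lemma~\ref{lem:sech} with $a_i=\delta d_i$. The last fraction integrates to at most $e^{-s_\sigma/2}/\Delta$. Writing $s_\sigma=(1-\delta)\lambda|\theta_0|^2+\delta\lambda|\theta_\sigma|^2+\delta\lambda|\theta_0|^2$, we obtain
\[
\Delta\int L(\theta)\varphi(\theta)\,d\theta\le\ell(z,z')^{1-\delta}\;\E_\sigma\big\{[\ell(z_\sigma)\ell(z_\sigma')]^\delta\big\}.
\]
Now integrate over $(z,z')$. The left side gives $\E\Delta$. Exchanges preserve the base measure, so H\"older's inequality bounds the right side by $S^{(2)}(\lambda)^{1-\delta}(\int\ell(z)\,dz)^{2\delta}$. Finally $\int\ell(z)\,dz\le S^{(2)}(\lambda)$, because adding observations does not decrease \eqref{eq:S}.
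\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}

\begin{proof}
The case $n=0$ is trivial. Otherwise let $n'=\lceil\pi n/\delta^2\rceil$, so that $2n'\le9n/\delta^2\le N$. We may generate $X_n$ by choosing $n$ distinct rows of $X_{n'}$ at random. A given set of $j$ rows is retained with probability at most $(n/n')^j\le(\delta^2/\pi)^j$. By \eqref{eq:cb} and Jensen's inequality,
\[
V_n(1)\le\E\det\Big(I+\frac{\delta^2}{\pi}X_{n'}\tp X_{n'}\Big)^{1/2}.
\]
Since $X_{n'}\tp X_{n'}=\frac12\sum_id_id_i\tp$, Lemma~\ref{lem:pair} bounds this by $S_{2n'}(\frac1{1+\delta})^{1+\delta}\le S_N(\frac1{1+\delta})^{1+\delta}$.
\end{proof}

\section{Volume as an Upper Bound}\label{app:upper}

\subsection{Gaussian Measure of the Faces of a Convex Set}

The next argument projects a Gaussian vector onto a convex set, as in the theory of conic intrinsic volumes \cite{almt}.

\begin{lem}\label{lem:faces}
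Let $C\subset\R^D$ be defined by countably many constraints $v_i\cdot\theta\le s_i$. Assume that on each bounded set all but finitely many of them hold strictly. For a set $J$ of constraints, let $H_J$ be the flat on which they are all tight. For every $a\in C$,
\[
e^{-|a|^2/2}\le\sum_J(2\pi)^{|J|/2}\int_{C\cap H_J}\varphi .
\]
The sum is over all $J$ with linearly independent normals, including the empty set, and each integral uses Lebesgue measure on $H_J$.
\end{lem}
\begin{proof}
Write $g\in\R^D$ as $g=\theta+u$, where $\theta$ is the nearest point of $C$. Near $\theta$ the set $C$ is a polyhedron, so $u$ lies in the span of the tight normals. Hence $\theta\in C\cap H_J$ and $u\in E_J=\operatorname{span}\{v_i:i\in J\}$ for some $J$ in the sum. Also $u\cdot(\theta-a)\ge0$, so
\[
\varphi(g)\le\varphi(\theta)\,e^{-a\cdot u-|u|^2/2}.
\]
The map $(\theta,u)\mapsto\theta+u$ is an isometry of $H_J\times E_J$ onto $\R^D$. Moreover $\int_{E_J}e^{-a\cdot u-|u|^2/2}du\le(2\pi)^{|J|/2}e^{|a|^2/2}$. Summing over $J$ and using $\int\varphi=1$ proves the claim.
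\end{proof}

\subsection{A Random Tessellation of Parameter Space}

We use the Poisson form of Gumbel-max sampling \cite{leg,mtm}. The faces are counted as in the theory of random Laguerre tessellations \cite{lz}, by the multivariate Mecke equation \cite[Theorem 4.4]{lp}. This states that, for a Poisson process $\Pi$ with diffuse $\sigma$-finite intensity $\Lambda$ and measurable $f\ge0$,
\[
\E\sum_{\text{distinct }x_1,\dots,x_k\in\Pi}f(x_1,\dots,x_k;\Pi)=\int\E f\big(x_1,\dots,x_k;\Pi\cup\{x_1,\dots,x_k\}\big)\,d\Lambda^k .
\]

\begin{lem}[Tessellation Bound]\label{lem:tess}
Let $Y_1,\dots,Y_M$ be independent observations from exponential families with common natural parameter $\theta$, and let $S$ be their integral \eqref{eq:S} with $\alpha=1$. Draw $\theta\sim\mathcal N(0,I)$, and given $\theta$ let $U_{ml}$ be independent copies of $Y_m-\E_\theta Y_m$. With $|k|=k_1+\dots+k_M$,
\begin{equation}\label{eq:tess}
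S\le\sum_{k_1,\dots,k_M\ge0}(2\pi)^{|k|/2}\prod_{m=1}^M(k_m+1)\;\E\Big|\bigwedge_{m=1}^M\bigwedge_{l=1}^{k_m}U_{ml}\Big| .
\end{equation}
\end{lem}
\begin{proof}
\textbf{The cells.} Let $Y_m$ have law $e^{\theta\cdot y}\nu_m(dy)/Z_m(\theta)$. Take independent Poisson processes $\Pi_m$ on $\R^D\times(0,\infty)$ with intensities $\nu_m(dy)\,d\tau$. Say that $(y,\tau)\in\Pi_m$ \emph{wins} at $\theta$ if it minimizes $\tau e^{-\theta\cdot y}$ over $\Pi_m$. Equivalently,
\[
\theta\cdot(y'-y)\le\log(\tau'/\tau)\qquad\text{for all other }(y',\tau')\in\Pi_m .
\]
For $w\in\Pi_1\times\dots\times\Pi_M$, let $C_w$ be the set of $\theta$ at which all $M$ components of $w$ win. The expected number of points with $\tau'e^{-\rho|y'|}\le c$ is $c\int e^{\rho|y|}d\nu_m$, which is finite for all $c,\rho>0$. So, almost surely, Lemma~\ref{lem:faces} applies to every nonempty $C_w$.

\textbf{Counting cells.} The region $\{\tau'e^{-\theta\cdot y'}<c\}$ has intensity $cZ_m(\theta)$. An added point $(y,\tau)$ therefore wins at $\theta$ with probability
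\begin{equation}\label{eq:void}
e^{-u},\qquad u=\tau e^{-\theta\cdot y}Z_m(\theta).
\end{equation}
The integral of this probability over $\tau$ is the likelihood $e^{\theta\cdot y}/Z_m(\theta)$. Let $\hat\theta_w$ be the penalized maximizer for the $y$-components of $w$. It does not depend on the $\tau$-components, so the Mecke equation gives
\[
S=\E\sum_w\mathbf 1\{\hat\theta_w\in C_w\}\,e^{-|\hat\theta_w|^2/2}
\le\E\sum_w\sum_J(2\pi)^{|J|/2}\int_{C_w\cap H_J}\varphi .
\]
The inequality is Lemma~\ref{lem:faces}.

\textbf{Counting faces.} Fix $k=(k_1,\dots,k_M)$. Consider the pairs $(w,J)$ in which $w_m=(y_{m0},\tau_{m0})$, and $J$ comes from $k_m$ further points $(y_{ml},\tau_{ml})$ of $\Pi_m$ for each $m$. We order these further points and divide by $\prod_m k_m!$. Put $\tau_{ml}=\tau_{m0}e^{s_{ml}}$, so that
\[
H_J=H(s)=\{\theta:\ \theta\cdot(y_{ml}-y_{m0})=s_{ml}\text{ for all }m\text{ and }1\le l\le k_m\}.
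\]
Apply the Mecke equation to all the chosen points. On $H(s)$ the chosen points of each process tie. Thus $\theta\in C_w$ has probability $\prod_me^{-u_m}$, with $u_m$ as in \eqref{eq:void} for $w_m$. For independent normals and $g\ge0$, the coarea formula for a linear map gives
\[
\int ds\int_{H(s)}g=\Big|\bigwedge_{m,l}(y_{ml}-y_{m0})\Big|\int_{\R^D}g(\theta)\,d\theta .
\]
Dependent normals have zero wedge product, so they may be included on the right. On $H(s)$ we have $d\tau_{ml}=\tau_{m0}e^{\theta\cdot(y_{ml}-y_{m0})}ds_{ml}$. Substituting $u_m$ for $\tau_{m0}$, the remaining integral is
\[
\frac1{k_m!}\int_0^\infty e^{-u_m}\prod_{l=1}^{k_m}\big(\tau_{m0}\,e^{\theta\cdot(y_{ml}-y_{m0})}\big)\,d\tau_{m0}=\prod_{l=0}^{k_m}\frac{e^{\theta\cdot y_{ml}}}{Z_m(\theta)} .
\]
This is the joint density of $k_m+1$ independent copies of $Y_m$. The pairs of type $k$ therefore contribute exactly
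\[
(2\pi)^{|k|/2}\;\E\Big|\bigwedge_{m=1}^M\bigwedge_{l=1}^{k_m}(U_{ml}-U_{m0})\Big| .
\]

\textbf{Centering.} For each $m$,
\[
\bigwedge_{l=1}^{k_m}(U_{ml}-U_{m0})=\sum_{i=0}^{k_m}(-1)^i\bigwedge_{0\le l\le k_m,\ l\ne i}U_{ml}.
\]
Expanding in every block produces $\prod_m(k_m+1)$ terms whose norms have the same law. The triangle inequality gives \eqref{eq:tess}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}

It remains to compare the terms of \eqref{eq:tess} with the volume.

\begin{lem}\label{lem:blocks}
Fix $\theta$ and integers $h,q\ge1$. Let $\zeta_1,\dots,\zeta_j$ be independent, each a sum of $h$ independent rows $\xi_i$. Then
\[
\E_\theta|\zeta_1\wedge\dots\wedge\zeta_j|\le q^{-j/2}\,\E_\theta\det\big(I+X_{jhq}\tp X_{jhq}\big)^{1/2}.
\]
\end{lem}
\begin{proof}
Split the $jhq$ rows into groups $\Gamma_{l,c}$ of size $h$, with $1\le l\le j$ and $1\le c\le q$. For $\mathbf c\in\{1,\dots,q\}^j$, let $Q_{\mathbf c}$ be the sum of $|\xi_{i_1}\wedge\dots\wedge\xi_{i_j}|^2$ over all choices $i_l\in\Gamma_{l,c_l}$. By \eqref{eq:cb}, the determinant is at least $\sum_{\mathbf c}Q_{\mathbf c}$.

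The rows are symmetric, so we may take $\zeta_l=\sum_{i\in\Gamma_{l,c_l}}\sigma_i\xi_i$ with independent uniform signs. Distinct products of signs are orthogonal, so $\E_\sigma|\bigwedge_l\zeta_l|^2=Q_{\mathbf c}$. Hence $\E_\theta|\bigwedge_l\zeta_l|\le\E_\theta\sqrt{Q_{\mathbf c}}$ for every $\mathbf c$. By convexity of the Euclidean norm,
\[
\E_\theta\Big(\sum_{\mathbf c}Q_{\mathbf c}\Big)^{1/2}\ge\Big(\sum_{\mathbf c}\big(\E_\theta\sqrt{Q_{\mathbf c}}\big)^2\Big)^{1/2}\ge q^{j/2}\,\E_\theta\Big|\bigwedge_l\zeta_l\Big| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $Mh\ge N$, and apply Lemma~\ref{lem:tess} to the sums $Y_m$ of $M$ blocks of $h$ observations. These sums are sufficient, so $S=S_{Mh}\ge S_N$. The wedge product is multilinear. By Jensen's inequality, subtracting an independent copy from each $U_{ml}$ can only increase its expected norm. Each difference has the law of $\sqrt2\,\zeta_1$. Lemma~\ref{lem:blocks} now gives, with no hypothesis on the volume,
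\[
S_N(1)\le\sum_{k_1,\dots,k_M\ge0}\prod_m(k_m+1)\,\Big(\frac{4\pi}{q}\Big)^{|k|/2}V_{|k|hq}(1).
\]
Choose $q=100$, $h=\lfloor1/(200b)\rfloor\ge1/(400b)$ and $M=\lceil N/h\rceil\le400bN+1$. Then $V_{|k|hq}\le e^{A+|k|/2}$. With $x=\sqrt{\pi e/25}<0.59$,
\[
S_N(1)\le e^A\Big(\sum_{j\ge0}(j+1)x^j\Big)^M=e^A(1-x)^{-2M}\le e^{A+2M}\le e^{A+800bN+2}.\qedhere
\]
\end{proof}

\section{The Stochastic Perceptron}

Fix arbitrary inputs $x_1,\dots,x_N\in\R^D$. Let the responses $y_i$ be independent, each from a scalar exponential family that satisfies the standing assumption and has natural parameter $\theta\cdot x_i$. If $w_i(\theta)$ is the variance of $y_i$, the metric of the whole design is $\G=\sum_iw_ix_ix_i\tp$. Put $W_t(\alpha)=\E\det(I+t\G/\alpha)^{1/2}$ for real $t\ge0$. Let $R^{[r]}(\alpha)$ be the complexity when each input is labelled $r$ times. The stochastic perceptron with binary output is the case $w_i=1/(4\cosh^2(\theta\cdot x_i/2))$.

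For these models the restriction on the slope disappears. For the perceptron, the population volume also gives a lower bound.

\begin{theorem}[Perceptron Volume Formula]
The following hold for every design, every $D$ and every $\alpha>0$.
\begin{enumerate}
\item[(i)] For the perceptron, $\log W_t(\alpha)\le(1+\delta)R^{[2r]}(\alpha)$ whenever $0<\delta\le1$ and $r\ge8\pi t/\delta^2$.
\item[(ii)] For any scalar response family, if $\log W_t(\alpha)\le A+bt$ for all $t\ge0$, with $b>0$, then $R^{[r]}(\alpha)\le A+200\,br+2$ for all $r\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Lemma~\ref{lem:pair} to $r$ copies of the design, with penalty $4\alpha$. The parameter is then $\theta/2$, where $\theta\sim\mathcal N(0,I/\alpha)$. Given $\theta$, the sum of outer products in that lemma is $\sum_iK_ix_ix_i\tp$. Here the $K_i$ are independent binomial variables, with $r$ trials and success probability $q_i=1/(2\cosh^2(\theta\cdot x_i/4))$.

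The square root of the determinant has the form $\sqrt{c_0+c_1K_i}$ in each $K_i$, so it is convex in $\sqrt{K_i}$. Replacing each $K_i$ in turn by $(\E_\theta\sqrt{K_i})^2$ can therefore only decrease its expectation. Since $\sqrt{K_i}\ge K_i/\sqrt r$ and $\cosh2u\ge\cosh^2u$, we have $(\E_\theta\sqrt{K_i})^2\ge rq_i^2\ge rw_i(\theta)$. Thus
\[
\log W_{\delta^2r/8\pi}(\alpha)\le(1+\delta)R^{[2r]}\Big(\frac{4\alpha}{1+\delta}\Big)\le(1+\delta)R^{[2r]}(\alpha).
\]

(ii) Take $\alpha=1$. Repeating the design multiplies $\G$ and $b$ by $r$, so we may assume $r=1$. Assign the observations independently and uniformly to $M=\lceil100b\rceil$ blocks, and let $Y_m$ be the sum of $y_ix_i$ over block $m$. Inequality \eqref{eq:tess} holds for each assignment, so we may average it over assignments.

Fix $\theta$ and $k$, with $|k|=j\ge1$. Expand $\bigwedge_{m,l}U_{ml}$ over ordered $j$-tuples of distinct inputs. Given the assignment, the coefficients of distinct tuples are uncorrelated. A given tuple falls in the required blocks with probability $M^{-j}$. Hence
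\[
\E_\theta\Big|\bigwedge_{m,l}U_{ml}\Big|^2=\frac{j!}{M^j}\,e_j(\G)\le\Big(\frac j{Mt}\Big)^j\det(I+t\G)\qquad\text{for all }t>0 .
\]
Take $t=50j/M$, so that $bt\le j/2$. Taking square roots and averaging over $\theta$ gives $\E|\bigwedge_{m,l}U_{ml}|\le50^{-j/2}e^{A+j/2}$. This also holds for $j=0$, since $A\ge0$. With the same $x=\sqrt{\pi e/25}$ as before, \eqref{eq:tess} gives $S\le e^A(1-x)^{-2M}\le e^{A+200b+2}$.
\end{proof}

\end{document}
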